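# An Adaptive Algorithm for Bounded-Shape Partitioning of Distinct Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *bounded-shape partition problem*, $n$ vectors in $d$-space are divided into $p$ parts, with sizes between given bounds, so as to maximize a convex function of the part sums. Fukuda, Onn and Rosta solved the problem without size bounds in time polynomial in the input size $L$ and linear in the number $v$ of vertices of the partition polytope, and they left the shaped case open. For distinct nonzero vectors, with $d,p,n$ all variable, we solve the bounded-shape problem in polynomial space and in time $O(q(L)\,v^{7+\varepsilon})$, where $q$ is a polynomial and $\varepsilon>0$ is any constant. The exponent is $4+\varepsilon$ for a single shape, and it is $1$ when only a fixed number of parts are constrained. The analysis rests on a lower bound for $v$ in terms of the structure of any one vertex. We also show that, if the admissible shapes form an arbitrary explicit list, no algorithm polynomial in $L$ and $v$ exists unless $\mathrm P=\mathrm{NP}$, even for $d=1$.

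**Key words:** shaped partition, partition polytope, vertex enumeration, output-sensitive, reverse search

## 1. Shaped partition problems and their polytopes

Let $A$ be a set of $n$ distinct nonzero vectors in $\mathbb Q^d$. A *$p$-partition* of $A$ is an ordered tuple $\pi=(\pi_1,\dots,\pi_p)$ of disjoint, possibly empty, sets with union $A$. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$, and its matrix is

$$A^\pi:=\Big[\sum_{a\in\pi_1}a,\ \dots,\ \sum_{a\in\pi_p}a\Big]\in\mathbb R^{d\times p}.$$

The *shaped partition problem* [9] asks for a partition that maximizes a convex function of $A^\pi$ among those whose shape lies in a set $\Lambda$. We mainly study the case, going back to [3], in which $\Lambda$ is given by bounds.

**Bounded-Shape Partition Problem:** Given $A$, nonnegative integer vectors $l\le u$ with $\sum_j l_j\le n\le\sum_j u_j$, and an evaluation oracle for a convex functional $c:\mathbb R^{d\times p}\to\mathbb R$, maximize $c(A^\pi)$ over the *feasible* partitions, namely those with $l_j\le|\pi_j|\le u_j$ for all $j$.

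The maximum is attained at a vertex of the polytope

$$\mathcal P:=\operatorname{conv}\{A^\pi:\ \pi\text{ is feasible}\}.$$

We write $v$ for the number of vertices of $\mathcal P$ and $L$ for the input size. An oracle call, or a comparison of two oracle values, counts as one step.

For fixed $d$ and $p$, shaped partition problems are solvable in polynomial time [9, 12]. Fukuda, Onn and Rosta [8] allowed $d$ and $p$ to vary and solved the problem without size bounds in time $O(q(L)\,v)$, with $q$ a polynomial. That time bound also follows from Fukuda's later algorithm for Minkowski sums [7]. Whether the result extends to shaped problems is left open in [8], where the case of two parts with prescribed sizes is credited to [1].

Later work gives partial answers. Borgwardt and Happach [4] described the edges of $\mathcal P$, under noncollinearity assumptions, by paths and cycles of exchanges between the parts. Emiris, Fisikopoulos and Gärtner [5] enumerate the vertices of a polytope from an optimization oracle and a superset of its edge directions. The superset supplied by the circuits of the transportation polytope [12] has $n^{O(p)}$ elements, which gives time $q(L)\,n^{O(p)}v$. This is not polynomial in $L$ and $v$: for $d=1$ and $p$ parts of equal size, $v$ is only $p!$. If $A$ is linearly independent, then $\mathcal P$ is isomorphic to a $0/1$-polytope and the methods of [11] apply. In general $\mathcal P$ is only a projection of such a polytope, and output-sensitive vertex enumeration for projections of arbitrary polytopes is NP-hard [14].

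Our main result is, to our knowledge, the first algorithm for this problem that is polynomial in $L$ and $v$ with both $d$ and $p$ variable.

THEOREM 1. *For distinct nonzero vectors and variable $d,p,n$, the bounded-shape partition problem can be solved with $v$ oracle calls, in space polynomial in $L$, and in time $O(q(L)\,v^{7+\varepsilon})$ for every fixed $0<\varepsilon\le1$, where $q$ is a polynomial. The time is $O(q(L)\,v^{4+\varepsilon})$ if $l=u$, or if $l=0$, or if $u_j\ge n$ for all $j$.*

The method of [8] depends on every vertex having few neighbors, and this fails under size bounds. The Birkhoff polytope, obtained from the $p$ unit vectors and $l=u=(1,\dots,1)$, has $p!$ vertices, each with at least $(p-1)!$ neighbors. We instead search an exponentially long list of possible edges at each vertex, and we prove that the list can be long only if $v$ is large.

For a feasible partition $\pi$, let $T(\pi)$ be the set of indices $j$ with $\pi_j\ne\emptyset$ and $|\pi_j|\in\{l_j,u_j\}$. Let $h_j$ be the number of vertices of $\operatorname{conv}\pi_j$, and define the *weight* of $\pi$ by

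$$w(\pi):=|T(\pi)|!\prod_{j\in T(\pi)}h_j .$$

Our list at $\pi$ has at most $3np\,w(\pi)$ entries. The main step is the following inequality.

THEOREM 2. *For every $\varepsilon>0$ there is a constant $\gamma_\varepsilon$ such that, for distinct nonzero vectors, $w(\pi)\le\gamma_\varepsilon(nv)^{6+\varepsilon}$ whenever $\pi$ is feasible and $A^\pi$ is a vertex of $\mathcal P$. In the three special cases of Theorem 1, the exponent can be replaced by $3+\varepsilon$.*

In two situations the algorithm is linear or almost linear in $v$.

THEOREM 3. *For distinct nonzero vectors, the algorithm of Theorem 1 also satisfies the following bounds.*

**(a)** *If $l_j=0$ and $u_j\ge n$ for all but $b$ indices, it runs in time $O(q(L)\,n^b\,v)$.*

**(b)** *Let $m$ be a positive integer. If any $2m+2$ or fewer vectors of $A$ are linearly independent, and every nonzero bound $l_j$ or $u_j$ is at least $m$, it runs in time $O(q(L)\,v^{1+(2\log_2n)/m})$.*

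Without size bounds, a multiset can be replaced by a set of distinct nonzero vectors [8, Lemma 2.1]. So (a) with $b=0$ recovers the time bound of [8]. By (b), the exponent tends to $1$ for vectors in general position when the dimension and the nonzero bounds grow faster than $\log n$.

Some structure in the set of shapes is necessary.

THEOREM 4. *Unless $\mathrm P=\mathrm{NP}$, the shaped partition problem with $\Lambda$ given as an explicit list cannot be solved in time polynomial in the input size and the number of vertices of its polytope. This holds even if $d=1$, the set $A$ consists of distinct positive integers, and $c$ can be evaluated in polynomial time.*

Thus, for distinct nonzero vectors, the question of [8] has a positive answer for bounded shapes, in the sense of polynomial dependence on $v$, and a negative answer for listed shapes. We do not obtain linear dependence on $v$ for all bounds, and we do not treat repeated or zero vectors under size bounds. Our space bound is polynomial, whereas [8] states a linear one.

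Section 2 constructs the list of possible edges. Section 3 proves Theorem 2, and Section 4 presents the algorithm and proves Theorems 1 and 3. Theorem 4 is proved in Section 5.

## 2. Constructing candidates for the edges at a vertex

We write $[p]:=\{1,\dots,p\}$, $e_j$ for the unit vectors, and $\pi(a)$ for the index of the part containing $a$. The matrix $a\otimes e_j$ has $a$ in column $j$ and zeros elsewhere. The columns of a matrix $C$ are $C_1,\dots,C_p$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. The first two lemmas are known in substance [3, 4], and we include their short proofs.

Following [4], a *movement* at a feasible partition $\pi$ is a sequence

$$M=(i_0,a_1,i_1,\dots,a_r,i_r),\qquad r\ge1,\quad a_t\in\pi_{i_{t-1}},$$

of one of two kinds:

- *closed:* $r\ge2$, $i_r=i_0$, and $i_0,\dots,i_{r-1}$ are distinct;
- *open:* $i_0,\dots,i_r$ are distinct, $|\pi_{i_0}|>l_{i_0}$, and $|\pi_{i_r}|<u_{i_r}$.

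Sending each $a_t$ to part $i_t$ gives a feasible partition with matrix $A^\pi+g(M)$, where

$$g(M):=\sum_{t=1}^r a_t\otimes(e_{i_t}-e_{i_{t-1}}).$$

Column $i_0$ of $g(M)$ is $a_r-a_1$ or $-a_1$, so $g(M)\ne0$.

LEMMA 2.1. *Given feasible partitions $\pi\ne\tau$, one can find in polynomial time a nonempty family of movements at $\pi$ whose matrices $g(M)$ sum to $A^\tau-A^\pi$. Each vertex of $\mathcal P$ is the matrix of exactly one feasible partition.*

*Proof.* Draw an arc $\pi(a)\to\tau(a)$ for each $a$ with $\pi(a)\ne\tau(a)$. Decompose this digraph into simple cycles and simple paths, each path leading from a node with $|\pi_i|>|\tau_i|$ to a node with $|\pi_j|<|\tau_j|$. These are movements at $\pi$ with the required sum.

If $\langle C,\cdot\rangle$ is maximized over $\mathcal P$ only at $A^\pi$, then $\langle C,g(M)\rangle<0$ for every movement $M$ at $\pi$. Hence $A^\tau\ne A^\pi$. □

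We call a feasible $\pi$ a *vertex partition* if $A^\pi$ is a vertex. Consider the following system in $C\in\mathbb R^{d\times p}$ and $\mu\in\mathbb R^p$:

$$LP(\pi):\quad\begin{cases}\langle C_{\pi(a)}-C_j,a\rangle+\mu_{\pi(a)}-\mu_j\ge1&\text{for }a\in A,\ j\ne\pi(a),\\ \mu_j\le0&\text{if }|\pi_j|>l_j,\\ \mu_j\ge0&\text{if }|\pi_j|<u_j.\end{cases}$$

LEMMA 2.2. *A feasible $\pi$ is a vertex partition if and only if $LP(\pi)$ has a solution. For any solution, $\langle C,\cdot\rangle$ is maximized over $\mathcal P$ only at $A^\pi$.*

*Proof.* Given a solution, summation along a movement gives $\langle C,g(M)\rangle\le\mu_{i_0}-\mu_{i_r}-r<0$. By Lemma 2.1, $A^\pi$ is the unique maximizer.

Conversely, let $A^\pi$ be a vertex, and choose $C$ with $\langle C,g(M)\rangle\le-p$ for all movements at $\pi$. With $\mu_0:=0$, the system becomes a system of difference constraints on the nodes $0,1,\dots,p$. A simple cycle of its constraint digraph either is $0\to j\to0$, of length zero, or corresponds to a movement and has length $-\langle C,g(M)\rangle-r\ge0$. There is no negative cycle, so $\mu$ exists. □

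Call a movement *reduced* if $i_1,\dots,i_{r-1}\in T(\pi)$ and $a_t$ is a vertex of $\operatorname{conv}\pi_{i_{t-1}}$ for $t=2,\dots,r$.

LEMMA 2.3. *There is a deterministic polynomial time procedure which, given the partitions $\pi,\tau$ of two adjacent vertices, returns a reduced movement $\kappa(\pi,\tau)$ at $\pi$ whose matrix is a positive multiple of $A^\tau-A^\pi$.*

*Proof.* Call a movement at $\pi$ *good* if $g(M)$ is a positive multiple of $A^\tau-A^\pi$. This is easy to test. For the analysis, let $C$ be maximized exactly on the edge. Every movement at $\pi$ satisfies $\langle C,g(M)\rangle\le0$, with equality if and only if it is good. So if the matrices of some movements sum to a positive multiple of $A^\tau-A^\pi$, all of them are good. In particular, Lemma 2.1 provides a good movement $M$.

The parts with indices $i_0,\dots,i_{r-1}$ are nonempty. If one of these indices is outside $T(\pi)$, the size of its part lies strictly between its bounds. Hence an open movement with one of $i_1,\dots,i_{r-1}$ outside $T(\pi)$ splits there into two shorter open movements. So does a closed movement with two different indices outside $T(\pi)$. Both pieces are good, and we keep the first. When no split is possible, we have $i_1,\dots,i_{r-1}\in T(\pi)$, after a cyclic shift if $M$ is closed.

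Now treat $t=2,\dots,r$ in turn. Replacing $a_t$ by any point of $\pi_{i_{t-1}}$ gives a movement, and $\langle C,g(M)\rangle$ is an affine function of that point with maximum zero. So some vertex of $\operatorname{conv}\pi_{i_{t-1}}$ keeps $M$ good, and we find one by trial. □

A reduced movement is determined by $a_1$, by $i_r$, and by the pairs $(i_1,a_2),\dots,(i_{r-1},a_r)$. Each pair consists of an index of $T(\pi)$ and a vertex of the corresponding convex hull, and the indices are distinct. Call any choice of such data a *candidate*, whether or not it forms a movement. With $k=|T(\pi)|$, the number of candidates is at most

$$np\sum_{s=0}^k\frac{k!}{(k-s)!}\prod_{j\in T(\pi)}h_j\le3np\,w(\pi).\tag{1}$$

The lexicographic successor of a candidate can be computed in polynomial time.

## 3. Cuts and lower bounds on the number of vertices

In this section an *instance* consists of a set of distinct nonzero points, a set of indices, and bounds admitting a feasible partition. We write $l(J):=\sum_{j\in J}l_j$, and similarly $u(J)$. A set $J$ of indices is *full* in an instance on the point set $R$ if $u_j\ge1$ for all $j\in J$ and

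$$u(J)+\sum_{j\notin J}l_j\le|R|.$$

Fix a full set $J$ and an index $j\in J$. The sizes that part $j$ takes in feasible partitions form an integer interval $[\alpha,u_j]$.

A vector $\omega$ is *generic* if the values $\langle\omega,a\rangle$, $a\in R$, are distinct and nonzero. For generic $\omega$, exactly one set $S(\omega)\subseteq R$ with size in $[\alpha,u_j]$ maximizes $\sum_{a\in S}\langle\omega,a\rangle$. It consists of the points of highest value, and its size is the element of $[\alpha,u_j]$ nearest to the number of points of positive value. We call $S(\omega)$ a *cut* for $j$.

LEMMA 3.1. *Let $J$ be full, $|J|\ge2$, and let $S$ be a cut for $j\in J$. Deleting the index $j$ and the points of $S$ leaves an instance in which $J\setminus\{j\}$ is full. Adding $S$ as part $j$ to a vertex partition of that instance gives a vertex partition of the original one.*

*Proof.* The smaller instance is feasible because $|S|\in[\alpha,u_j]$, and $J\setminus\{j\}$ is full because $|S|\le u_j$. If $S=S(\omega)$, the face on which $\langle\omega\otimes e_j,\cdot\rangle$ is maximal is a copy of the polytope of the smaller instance. □

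Fix $j^*\in J$ with $u_{j^*}$ largest. To *peel* $J$ is to delete the indices of $J\setminus\{j^*\}$ one at a time, each with a cut of the current instance. By Lemma 3.1, $v$ is at least the number of tuples $(\pi_j)_{j\in J\setminus\{j^*\}}$ obtainable in this way. When $j$ is deleted, the current point set $R$ satisfies

$$2u_j\le u_j+u_{j^*}\le|R|.\tag{2}$$

LEMMA 3.2. *If $J$ is full and $|J|=k\ge1$, then $v\ge(k-1)!$.*

*Proof.* Fix a generic $\omega$, and peel in any order. Use the cut $S(\omega)$ as long as at least $u_j$ points of positive value remain for the current index $j$. If this first fails when the undeleted indices of $J$ form the set $J'$, then fewer than $u_{j^*}$ of at least $u(J')$ remaining points are positive. So more than $u(J'\setminus\{j^*\})$ are negative, and from then on we use $S(-\omega)$.

Each deleted index $j$ receives exactly $u_j$ points, all of one sign. The order of deletion can be read from the result: first come the positive parts by decreasing value, then the negative parts by increasing value. Hence the $(k-1)!$ orders give different tuples. □

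To account for the factors $h_j$, we need many cuts at every step. Collinear points can make cuts scarce, so we show how to find many cuts while sparing a set with no three collinear points. The proof turns a direction around the circle, as in the classical study of $k$-sets [6].

LEMMA 3.3. *Let $d=2$, let $j$ belong to a full set, and suppose $2u_j\le|R|$. Let $y\ge1$ be an integer, and let $X\subseteq R$ have at least $4y+3$ points, no three collinear. If some cut for $j$ is disjoint from $X$, then at least $\min\{y,\sqrt{u_j}\}$ cuts for $j$ contain at most $2y$ points of $X$.*

*Proof.* The cuts correspond bijectively to the vertices of the planar polytope

$$\operatorname{conv}\Big\{\sum_{a\in S}a:\ S\subseteq R,\ \alpha\le|S|\le u_j\Big\}.$$

Let $\nu$ be their number. As $\omega$ turns once around the circle, the cut therefore changes at most $\nu$ times.

Consider a change from $S$ to $S'$ at the direction $\omega^*$. Both sets are optimal for $\omega^*$. We claim that there is a number $\theta$ such that both contain every point of $\omega^*$-value above $\theta$ and no point of value below $\theta$. If $|S|=|S'|$, take the $|S|$th largest value. If, say, $|S|<|S'|$, the sum of the $t$ largest values is concave in $t$ and is maximal over $[\alpha,u_j]$ at both sizes. The values in positions $|S|+1,\dots,|S'|$ then vanish, and $\theta=0$ works.

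Call the line $\{x:\langle\omega^*,x\rangle=\theta\}$ the *wall* of the change. It contains the symmetric difference of $S$ and $S'$. So the number of points of $X$ in the cut changes by at most two.

Suppose first that some cut contains more than $2y$ points of $X$. Since another contains none, for each $i=0,\dots,y-1$ some cut contains $2i$ or $2i+1$ of them. This gives $y$ suitable cuts.

Suppose now that every cut contains at most $2y$ points of $X$. Two changes with the same wall would occur at opposite directions. Then $X$ would be covered by two cuts and the wall, giving $|X|\le4y+2$. Thus all walls are different.

Choose a generic $\omega$ for which at least half of $R$ is positive. Then $|S(\omega)|=u_j$. The cut $S(-\omega)$ is disjoint from $S(\omega)$, because $2u_j\le|R|$. During a full turn, each point of $S(\omega)$ leaves the cut at one change and returns at another. It is therefore the intersection point of two different walls. Hence $u_j\le\binom\nu2$, and $\nu\ge\sqrt{u_j}$. □

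LEMMA 3.4. *Let $J$ be full in an instance on $A$, with $|J|=k\ge1$, and put $s:=\lceil\log_2k\rceil$. Suppose that $A$ contains a set $B$ of $h\ge64k^2(s+4)^2$ points, no three collinear. Then*

$$\prod_{j\in J}\min\{h,u_j\}\le nv^2.$$

*Proof.* A generic linear map to the plane keeps the points of $A$ distinct and nonzero, and keeps the triples of $B$ noncollinear. The polytope of the image instance is a linear image of $\mathcal P$, so it has at most $v$ vertices. We may thus assume $d=2$.

Put $y:=\lceil\sqrt h\rceil$ and $N_t:=(t+4)2^{t+1}y$. Then $N_s\le8k(s+4)\sqrt h\le h$. We peel $J$ in nondecreasing order of $u_j$, in rounds $t=s,s-1,\dots,1$. At the start of round $t$ the following will hold:

- the number $r$ of remaining indices of $J$ satisfies $2^{t-1}<r\le2^t$;
- the remaining point set $R$ contains at least $N_t$ points of $B$.

Round $t$ deletes $r-2^{t-1}$ indices. These are at most half of the remaining indices, and they have the smallest upper bounds. By fullness, their upper bounds sum to at most $|R|/2$.

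At the start of the round, order $R$ by a generic $\omega$. Divide it into a top segment $Y$ and a bottom segment, each containing at least $N_t/2$ points of $B$. Replacing $\omega$ by $-\omega$ if necessary, we may assume $|Y|\ge|R|/2$. Let $X$ be the set of points of $B$ in the bottom segment.

During the round we use only cuts with at most $2y$ points of $X$. Throughout the round, and at its end, the number of surviving points of $X$ is then at least

$$N_t/2-2^{t-1}\cdot2y=N_{t-1}\ge8y\ge4y+3.$$

This establishes the conditions for the next round. Moreover, when $j$ is to be deleted, at least $u_j$ points of $Y$ survive. So the cut $S(\omega)$ lies in $Y$ and misses $X$.

By (2), Lemma 3.3 applies to the surviving points of $X$. It gives at least $\sqrt{\min\{h,u_j\}}$ permitted cuts, whatever the earlier choices were. Every index except $j^*$ is eventually deleted, so

$$v^2\ge\prod_{j\in J\setminus\{j^*\}}\min\{h,u_j\}.$$

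The missing factor is at most $n$. □

These lemmas apply to the parts of a vertex partition that are at their upper bounds. The next lemma handles parts at their lower bounds, by merging them into any chosen one of them.

LEMMA 3.5. *Let $\pi$ be a vertex partition, let $G:=\{j\in T(\pi):|\pi_j|=l_j<u_j\}$, and let $i\in G$. There is a set $R$ with $\pi_i\subseteq R\subseteq A$ and $|R|=l(G)$ such that the polytope of partitions of $R$ with the single shape $(l_j)_{j\in G}$ is isomorphic to a face of $\mathcal P$.*

*Proof.* Put $G':=G\setminus\{i\}$. Form the *merged instance* on $A$ by deleting the indices of $G'$ and giving $i$ the bounds $l(G)$ and $u(G)$. The matrices $C$ maximized over $\mathcal P$ only at $A^\pi$ form a nonempty open set. Choose one whose columns outside $G'$ define a functional with a unique maximizer on the merged polytope, and let $\rho$ be the corresponding partition. We show that $R:=\rho_i$ works.

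Draw an arc $\pi(a)\to\rho(a)$ for each $a$ with $\pi(a)\ne\rho(a)$. The nodes of $G'$ have no incoming arcs and have $l(G')$ outgoing arcs in total. Let $\delta_j$ be the indegree of $j$ minus its outdegree. For $j\notin G'$ we have $\delta_j=|\rho_j|-|\pi_j|$, and in particular $\delta_i\ge l(G')$.

No path or cycle avoiding $G'$ can be a movement at $\pi$ whose reversal is a movement at $\rho$. Otherwise its matrix $g$ would satisfy both $\langle C,g\rangle<0$ and $\langle C,-g\rangle<0$. Every cycle avoids $G'$, so the digraph is acyclic.

Suppose that the indegree of $i$ exceeds $l(G')$. Decompose the arcs into paths from nodes with $\delta<0$ to nodes with $\delta>0$. At most $l(G')$ of these paths start in $G'$. Hence there is a path $Z$ to $i$ from a node $\sigma\notin G$ with $\delta_\sigma<0$. Extend $Z$, if possible, until it ends at a node $\sigma'$ without outgoing arcs. The resulting path avoids $G'$. At its start,

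$$l_\sigma\le|\rho_\sigma|<|\pi_\sigma|\le u_\sigma.$$

At its end there are two cases.

- If $\sigma'\ne i$, then $\delta_{\sigma'}>0$, so $l_{\sigma'}\le|\pi_{\sigma'}|<|\rho_{\sigma'}|\le u_{\sigma'}$.
- If $\sigma'=i$, then $\delta_i>l(G')$, so $|\rho_i|>l(G)$. Also $|\pi_i|<u_i$ by the definition of $G$.

In both cases $Z$ is a movement at $\pi$ and its reversal is a movement at $\rho$, a contradiction.

So the indegree of $i$ is at most $l(G')$. As $\delta_i\ge l(G')$, the node $i$ has no outgoing arcs and $\delta_i=l(G')$. This says that $\pi_i\subseteq R$ and $|R|=l(G)$.

Finally, replace every column of $C$ indexed by $G$ with $C_i$. The feasible partitions maximizing the new functional are exactly those that merge to $\rho$. They agree with $\rho$ outside $G$ and divide $R$ into parts of sizes $l_j$, $j\in G$. This is the required face. □

*Proof of Theorem 2.* Write $T(\pi)$ as the disjoint union of $U:=\{j\in T(\pi):|\pi_j|=u_j\}$ and the set $G$ of Lemma 3.5. Let $J$ be one of $U,G$, and suppose $k:=|J|\ge1$. Choose $i\in J$ with $h:=h_i$ largest, and let $B$ be the vertex set of $\operatorname{conv}\pi_i$. No three points of $B$ are collinear.

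The set $J$ is full, with upper bounds $|\pi_j|$, in an instance that contains $B$ and has at most $n$ points and at most $v$ vertices. For $J=U$ this is the given instance. For $J=G$ it is the instance of Lemma 3.5.

By Lemma 3.2, $k!\le nv$. Put $s:=\lceil\log_2k\rceil$, and note that $h_j\le\min\{h,|\pi_j|\}$ for $j\in J$. If $h\ge64k^2(s+4)^2$, Lemma 3.4 gives $\prod_{j\in J}h_j\le nv^2$. Otherwise, since $k^k\le3^kk!$,

$$\prod_{j\in J}h_j\le\big(8k(s+4)\big)^{2k}\le\big(24(s+4)\big)^{2k}(k!)^2 .$$

In both cases the product is at most $(24(s+4))^{2k}(nv)^2$. The logarithm of $2^k(24(s+4))^{2k}$ is $o(k\log k)$, so this number is at most $\gamma\,(k!)^{\varepsilon/2}$ for a constant $\gamma\ge1$ depending only on $\varepsilon$. Therefore

$$2^{|J|}\,|J|!\prod_{j\in J}h_j\le\gamma\,(nv)^{3+\varepsilon/2}.\tag{3}$$

Since $|T(\pi)|!\le2^{|U|+|G|}\,|U|!\,|G|!$, multiplying (3) for $U$ and $G$ proves the general bound. An empty set contributes the factor $1$.

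If $l=u$ or $l=0$, then $G$ is empty. If all $u_j\ge n$, then either $U$ is empty, or one part is all of $A$ and $G$ is empty. In these cases (3) is needed only once. □

For vectors in general position, cuts are much more plentiful.

LEMMA 3.6. *Let $m\ge1$, and suppose that any $2m+2$ or fewer points of an instance are linearly independent. If $J$ is full, $|J|=k\ge1$, and $u_j\ge m$ for all $j\in J$, then $v\ge2^{m(k-1)}$.*

*Proof.* It suffices to find $2^m$ cuts at each step of a peeling. By (2), the current set has $|R|\ge2u_j\ge2m$. So $\operatorname{conv}(R\cup\{0\})$ has dimension at least $2m$. It has a facet missing the origin, and hence a face of dimension $2m-1$ missing the origin. By independence, the points of $R$ on this face form a set $D$ of exactly $2m$ points.

Let $E$ be the affine space of all $\omega$ with $\langle\omega,a\rangle=1$ for $a\in D$. By independence again, the equations $\langle\omega,a\rangle=1$, $a\in R\setminus D$, define distinct hyperplanes in $E$. So the number of points with $\langle\omega,a\rangle>1$ changes by one between adjacent cells of this arrangement.

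This number is zero for a vector $\omega$ exposing the face. Far along one of two opposite generic directions in $E$, it is at least $(|R|-2m)/2\ge u_j-m$. Hence it equals $u_j-m$ in some cell. A small generic perturbation of a vector in that cell ranks any prescribed $m$ points of $D$ above the other $m$. The top $u_j$ points then have positive values and form a cut. We obtain $\binom{2m}m\ge2^m$ cuts. □

## 4. The adaptive algorithm: reverse search over candidates

We use the reverse search method of Avis and Fukuda [2]. As in [5], possible edge directions are tested by following a ray to the boundary of the polytope. Since the candidate lists may be exponentially long, we arrange that each list is scanned only once, and that neither the parent of a vertex nor the detection of duplicates requires a scan.

Let $\mathcal Q$ be the polytope of all $x\in\mathbb R^{A\times[p]}$ with

$$x\ge0,\qquad\sum_jx_{aj}=1\quad(a\in A),\qquad l_j\le\sum_ax_{aj}\le u_j\quad(j\in[p]).$$

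By total unimodularity, its vertices are the incidence vectors $x^\pi$ of the feasible partitions. Thus $\mathcal P=\varphi(\mathcal Q)$, where $\varphi(x):=\sum_{a,j}x_{aj}\,a\otimes e_j$. The preimage in $\mathcal Q$ of a vertex $A^\pi$ is a face, so by Lemma 2.1 it is the single point $x^\pi$.

We fix a deterministic polynomial time algorithm for linear programming. It also finds, in polynomial time, the lexicographic maximum of a list of linear functionals over a polyhedron, when this maximum exists [13]. The *root* is the partition of the lexicographically largest vertex of $\mathcal P$, and it can be computed from $\mathcal Q$.

LEMMA 4.1. *There is a polynomial time computable map $f$ assigning to each vertex partition $\pi$ other than the root the partition of a lexicographically larger neighbor of $A^\pi$.*

*Proof.* Solve $LP(\pi)$ to obtain $C$. Let $K$ be the cone of feasible directions of $\mathcal Q$ at $x^\pi$. It is described by the constraints active at $x^\pi$, and $\varphi(K)$ is the cone generated by $\mathcal P-A^\pi$. By Lemma 2.2,

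$$F:=\{g\in\varphi(K):\langle C,g\rangle=-1\}$$

is a vertex figure of $\mathcal P$ at $A^\pi$. Compute its lexicographically largest point $g$. This is a vertex of $F$, so it points along an edge of $\mathcal P$. It is lexicographically positive, because $F$ contains a matrix pointing toward the root.

Now maximize $\theta$ subject to $x\in\mathcal Q$ and $\varphi(x)=A^\pi+\theta g$. The optimal $x$ is the incidence vector of the partition at the other end of the edge. Let $f(\pi)$ be that partition. □

The pairs $(\pi,f(\pi))$ form a tree on the vertex partitions, directed toward the root.

THEOREM 4.2. *The vertex partitions can be listed without repetition in polynomial space and in time $O\big(q(L)\sum_\pi w(\pi)\big)$, where $q$ is a polynomial and the sum is over all vertex partitions.*

*Proof.* Traverse the tree depth first, and output each partition on first arrival. At $\pi$, run through the candidates in lexicographic order. For each candidate $M$ that is a movement, proceed as follows.

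1. Maximize $\theta$ subject to $x\in\mathcal Q$ and $\varphi(x)=A^\pi+\theta g(M)$.
2. Discard $M$ unless the solution found is $x^\tau$ for a partition $\tau$ such that $LP(\tau)$ is solvable and $\tau$ is not the root.
3. Discard $M$ unless $f(\tau)=\pi$. If this holds, the two vertices are adjacent; discard $M$ unless also $\kappa(\pi,\tau)=M$.
4. Descend to $\tau$.

When the candidates at a partition $\tau$ other than the root are exhausted, compute $\pi=f(\tau)$ and resume at $\pi$ with the successor of $\kappa(\pi,\tau)$. Stop when the candidates at the root are exhausted.

Only children of $\pi$ pass these tests. For a child $\tau$, the candidate $\kappa(\pi,\tau)$ passes them by Lemma 2.3, and no other candidate leads to a descent to $\tau$. So every vertex partition is entered exactly once.

Each candidate and each return costs polynomial time, and (1) gives the time bound. Apart from the working space of these steps, only a constant number of partitions and candidates are stored. □

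*Proof of Theorem 1.* Evaluate $c$ at each listed vertex and keep the best partition. This uses $v$ oracle calls. By Theorem 2, the sum in Theorem 4.2 is at most $\gamma_\varepsilon\,n^{7}v^{7+\varepsilon}$ in general, and at most $\gamma_\varepsilon\,n^{4}v^{4+\varepsilon}$ in the three special cases. The powers of $n$ are absorbed into $q$. □

*Proof of Theorem 3.* If $k=|T(\pi)|\ge1$, the inequality of arithmetic and geometric means gives $w(\pi)\le k!\,(n/k)^k\le n^k$.

In case (a), an unconstrained index belongs to $T(\pi)$ only if its part is all of $A$. Hence $k\le\max\{b,1\}$ and $w(\pi)\le n^{b+1}$.

In case (b), every part indexed by $T(\pi)$ has at least $m$ points. Apply Lemma 3.6 to $U$ and $G$, in the instances used in the proof of Theorem 2. Each of the two sets has at most $1+(\log_2v)/m$ elements, so $w(\pi)\le n^2v^{(2\log_2n)/m}$.

Both claims now follow from Theorem 4.2. □

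## 5. A hardness theorem for listed shapes

For a list $\Lambda$ of shapes, let $\mathcal P^\Lambda$ be the convex hull of the matrices of partitions with shape in $\Lambda$. When $d=1$, a linear functional is maximized over $\mathcal P^\Lambda$ by sorting once for each shape. Nevertheless, it is hard to decide whether one additional shape enlarges the polytope.

Let $H$ be a graph on $[m]$ and let $1\le k\le m$. It is NP-complete to decide whether $H$ has a stable set of size $k$. Put

$$N:=4k(m+1),\qquad z:=N-m-1,\qquad W:=2N^3,\qquad p:=m+2,$$

$$A:=\{1,\dots,2N-k\}\cup\{W+1,\dots,W+k\}.$$

Obtain $H^+$ from $H$ by joining a new node $m+1$ to all of $[m]$. Let $\Lambda_0$ consist of the shapes $2Ne_{m+1}$ and $2Ne_{m+2}$, together with $N(e_i+e_j)$ for every edge $ij$ of $H^+$. Let $\Lambda$ consist of $\Lambda_0$ and the shape

$$\lambda:=(1,\dots,1,z,N+1).$$

Write $\operatorname{top}(t)$ and $\operatorname{bot}(t)$ for the sums of the $t$ largest and the $t$ smallest elements of $A$. The partitions of shape $N(e_i+e_j)$ span the segment between $\operatorname{top}(N)e_i+\operatorname{bot}(N)e_j$ and $\operatorname{bot}(N)e_i+\operatorname{top}(N)e_j$. So $\mathcal P^{\Lambda_0}$ is the convex hull of at most $2|\Lambda_0|$ explicitly known points.

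LEMMA 5.1. *We have $\mathcal P^\Lambda\ne\mathcal P^{\Lambda_0}$ if and only if $H$ has a stable set of size $k$.*

*Proof.* Put $\beta:=\operatorname{top}(N)/\operatorname{bot}(N)>1$. We have $\operatorname{bot}(N)=N(N+1)/2$, $\operatorname{top}(k)\le2kW$, and $\operatorname{top}(N)-\operatorname{top}(k)\le2N^2$. Therefore

$$\frac{\operatorname{top}(k-1)}{\operatorname{top}(N)}\le1-\frac1{2k}\le1-\frac{2(m+1)}{N+1}\le\frac{\operatorname{bot}(z)}{\operatorname{bot}(N)},$$

$$\frac{\operatorname{top}(k)}{\operatorname{top}(N)}>1-\frac1N\ge1-\frac2{N+1}=\frac{\operatorname{bot}(N-1)}{\operatorname{bot}(N)}.$$

Equivalently,

$$\operatorname{top}(k-1)\le\beta\operatorname{bot}(z),\qquad\operatorname{top}(k)>\beta\operatorname{bot}(N-1).\tag{4}$$

Let $S$ be a stable set of size $k$. Define $\omega\in\mathbb R^p$ to be $1$ on $S$, zero at $m+2$, and $-\beta$ elsewhere. Then $\langle\omega,\cdot\rangle\le0$ on $\mathcal P^{\Lambda_0}$. Take a partition of shape $\lambda$ that gives the $k$ largest numbers to the parts in $S$, and the $N-1-k$ smallest to the parts in $[m+1]\setminus S$. Its value is at least $\operatorname{top}(k)-\beta\operatorname{bot}(N-1)$, which is positive by (4). So the polytopes differ.

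Conversely, suppose that a partition of shape $\lambda$ has its vector $x$ outside $\mathcal P^{\Lambda_0}$, and let $\omega$ separate $x$ from this polytope. All partition vectors have the same positive coordinate sum. After adding a constant to the entries of $\omega$, we may therefore assume

$$\max_{\mathcal P^{\Lambda_0}}\langle\omega,\cdot\rangle=0<\langle\omega,x\rangle.$$

The shapes in $\Lambda_0$ force $\omega_{m+1},\omega_{m+2}\le0$, and they force $S:=\{i:\omega_i>0\}$ to be stable in $H$. The set $S$ is nonempty because $x\ge0$. Scale $\omega$ so that its largest entry is $\omega_i=1$. The edge between $i$ and $m+1$ gives $\omega_{m+1}\le-\beta$. If $|S|<k$, then (4) yields

$$\langle\omega,x\rangle\le\operatorname{top}(k-1)-\beta\operatorname{bot}(z)\le0,$$

a contradiction. Hence $|S|\ge k$. □

*Proof of Theorem 4.* Let $c(x)$ be the $\ell_1$-distance from $x$ to $\mathcal P^{\Lambda_0}$. This function is convex and can be evaluated in polynomial time by linear programming. By Lemma 5.1, its maximum over $\mathcal P^\Lambda$ is positive exactly when $H$ has a stable set of size $k$. If there is no such set, then $\mathcal P^\Lambda$ has at most $2|\Lambda_0|$ vertices.

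We finish with the standard clocking argument (see [10]). Suppose that an algorithm as in the theorem exists, and run it for the polynomial number of steps that its bound allows for $2|\Lambda_0|$ vertices. If it has not stopped, the stable set exists. If it has stopped, the value of its answer decides the question. Hence $\mathrm P=\mathrm{NP}$. □
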